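# Nonuniform support recovery by Orthogonal Matching Pursuit: the exponent 4/3 for generic signals and arbitrary bounded noise

Claude

*Autonomous unpublished manuscript*

This article studies when Orthogonal Matching Pursuit (OMP) avoids false indices for a typical $s$-sparse signal in dimension $n$, under noise that is bounded but otherwise arbitrary. For Gaussian coefficients on any fixed support, we prove that $s^{4/3}$ measurements suffice, up to logarithmic factors, for every matrix with nearly optimal restricted isometry constants. In particular, OMP finds the support in exactly $s$ iterations from $O(s^{4/3}\log^7 n)$ random frequency measurements. The published bounds for this ensemble are quadratic in $s$, even without noise. We also prove that the exponent $4/3$ is optimal under arbitrary noise. Below this threshold, a very small noise vector depending on a Gaussian measurement matrix forces OMP to select a false index.

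Keywords: Orthogonal Matching Pursuit; Compressed sensing; Nonuniform sparse recovery; Random Fourier matrix; Worst-case noise

## 1. Introduction

The basic problem of compressed sensing is to find a vector $x$ with $s$ nonzero entries from
$$y=Ax+z, \tag{1.1}$$
where $A$ is an $m\times n$ matrix and $z$ is noise. The restricted isometry constant $\delta_k$ of $A$ is the least number such that
$$(1-\delta_k)\|v\|_2^2\le \|Av\|_2^2\le(1+\delta_k)\|v\|_2^2$$
for all $k$-sparse $v$. When $\delta_{Cs}$ is a small constant, $l_1$-minimization recovers $x$ with error $O(\|z\|_2)$ [6]. So does OMP, if it is allowed extra iterations and false indices [17]. Here we ask when OMP selects correct indices only, so that it identifies the support in $s$ iterations. The known results are of two kinds.

- *Uniform results* cover all signals and all small noise vectors. They require $\delta_{s+1}$ of order $s^{-1/2}$ [16], and hence order $s^2$ random measurements. Rauhut [11] showed that nearly linear uniform bounds are false for the usual random matrices.
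- *Nonuniform results* fix the signal first. Tropp and Gilbert [14] proved that $O(s\log n)$ Gaussian or Bernoulli measurements then suffice. Fletcher and Rangan [5] sharpened the constant and allowed Gaussian noise.

Lin and Li [9] extended the theorem of Tropp and Gilbert to bounded noise independent of $A$. They also proved that $O(s(s+\log n))$ random frequency measurements suffice. Two questions arise from their work.

The first is whether the quadratic bound can be broken when the columns are dependent, as they are for Fourier matrices. With $O(s\log n)$ frequencies, Kunis and Rauhut [7] could control only the first iteration. The average-case results of Schnass [13] and of Ruetz and Schnass [12] exploit fast decay of the coefficients. For Gaussian coefficients, the customary model in experiments, their conditions are again quadratic.

The second is whether the noise has to be independent of $A$. The uniform results make no such assumption.

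Our first contribution breaks the quadratic barrier for Gaussian coefficients, with no assumption on the origin of the noise. If $\delta_k\le\sqrt{k/M}$ for $k\le s+1$, then $M\ge Cs^{4/3}\log^3n$ suffices. The matrix and the support are deterministic, so the result covers Fourier, Bernoulli and Gaussian measurements at once.

Our second contribution is a matching lower bound. With $s^{4/3}/\log^Cs$ Gaussian measurements, a small noise vector can force a false selection. This holds for Gaussian coefficients, and for every fixed signal whose nonzero magnitudes lie in $[1,2]$. In particular, the independence assumption in [9] cannot be removed.

The exponent has a simple heuristic explanation. In $N$ iterations a correlation drifts by about $\sqrt{N/m}$, while $N$ consecutive magnitudes span an interval of length about $N/s$. The order of selection can therefore be disturbed only within windows of $N\approx s^2/m$ indices. Rearranging such a window can change the correlation with a false column by $N/\sqrt m$, which is small precisely when $m\gg s^{4/3}$.

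Chen, Li, Tian and Zhu [4] proved a quadratic lower bound for all algorithms when both $x$ and $z$ may depend on $A$ and the noise is measured by $\|A^*z\|_\infty$. Our obstruction is different: the signal is fixed and $\|z\|_2$ is small.

Several ideas below come from earlier work. Running OMP on the true support is the device of [14]. Brownian motion was used for the false columns in [5], and sequential conditioning of a Gaussian matrix is standard [1]. Our upper bound is in the spirit of the principle that stable algorithms generalize [2]. Our lower bound is in the spirit of the link between chaos and multiple valleys [3].

Section 2 describes OMP, and Section 3 the measurement ensembles. The results are stated in Section 4. The upper bounds are proved in Section 5 and the lower bound in Section 6.

We write $\mathbb K$ for $\mathbb R$ or $\mathbb C$, $\langle g,v\rangle=g^*v$, and $\|\cdot\|$ for the Euclidean or operator norm. Subscripts denote restrictions to index sets, and $1_U$ is the coordinate projection onto $U$. A standard complex Gaussian has independent $N(0,1)$ real and imaginary parts. The letters $C,c$ denote positive universal constants, and $a\asymp a'$ means $ca'\le a\le Ca'$.

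## 2. Orthogonal Matching Pursuit

**Table 1.** Orthogonal Matching Pursuit.

> **Input:** $A$, $y$ and a stopping rule. Start from $t=0$, $\Omega_0=\emptyset$, $\hat x=0$, $r_0=y$.
>
> 1. If the stopping rule holds, return $\Omega_t$ and $\hat x$.
> 2. Form $\Omega_{t+1}$ by adding the smallest index $j$ that maximizes $|\langle A_j,r_t\rangle|$.
> 3. Let $\hat x$ minimize $\|y-Av\|$ over $v$ supported on $\Omega_{t+1}$. Put $r_{t+1}=y-A\hat x$, increase $t$, and go to Step 1.

Fix $T$ with $|T|=s$ and suppose that $G=A_T^*A_T$ is invertible. Put $K=I-G^{-1}$. For $w\in\mathbb K^T$ and $\Omega\subset T$, let $U=T\setminus\Omega$. Let $\hat w$ be the least squares coefficient vector of $A_Tw$ on the columns in $\Omega$, and define
$$r=A_T(w-\hat w),\qquad \phi=A_T^*r,\qquad u=\hat w+\phi .$$
Thus $u$ lists the coefficients on $\Omega$ and the correlations on $U$. Direct computation gives
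$$u=w+K\phi,\qquad \phi=1_Uu,\qquad r=A_TG^{-1}\phi, \tag{2.1}$$
and, with $Y=Gw$,
$$u_k=Y_k-G_{k\Omega}G_{\Omega\Omega}^{-1}Y_\Omega\qquad(k\in U). \tag{2.2}$$

The *run of $w$* is the sequence $\Omega_0\subset\dots\subset\Omega_s=T$ obtained by repeatedly adding the smallest $k\in U$ that maximizes $|u_k|$. We write $U_t,r_t,u(t),\phi(t)$ for the associated objects. As long as OMP applied to (1.1) selects from $T=\operatorname{supp}(x)$, it follows the run of $x_T+G^{-1}A_T^*z$.

**Lemma 2.1.** *Suppose that $\|K\|\le1/2$. Let $u,u'$ correspond to $(w,\Omega)$ and $(w',\Omega')$, and put $d=(1_U-1_{U'})u$. Then, for every $J\subset T$,*
$$\|u-u'\|\le2\|w-w'\|+2\|K\|\|d\|,$$
$$\|(u-u')_J\|\le2\|w-w'\|+\big(\|K_{J,\Omega\triangle\Omega'}\|+2\|K\|^2\big)\|d\|.$$

**Proof.** We have $\phi-\phi'=d+1_{U'}(u-u')$, so
$$u-u'=w-w'+Kd+K1_{U'}(u-u').$$
Taking norms gives the first bound. Restricting to $J$ and using the first bound gives the second. ∎

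## 3. Random measurement ensembles

We say that $A$ satisfies $\mathrm{RIP}(s,M)$ if
$$\delta_k\le\sqrt{k/M}\qquad(1\le k\le s+1).$$

A Gaussian matrix has independent $N(0,1/m)$ entries. A Bernoulli matrix has independent entries uniform on $\{\pm m^{-1/2}\}$. A random partial Fourier matrix has entries $m^{-1/2}e^{-2\pi i\omega_jk}$, where the $\omega_j$ are independent and uniform on $[0,1]$ or on $\{0,1/n,\dots,(n-1)/n\}$.

For Gaussian and Bernoulli matrices, $\delta_k\le\delta<1$ with probability at least $1-\varepsilon$ if $m\ge C\delta^{-2}(k\log(en/k)+\log(2/\varepsilon))$ [6, Theorem 9.2]. For Fourier matrices, $\delta_k\le\delta<1$ with probability at least $1-n^{-\log^3n}$ if $m\ge C\delta^{-2}k\log^4n$ [6, Theorem 12.31]. A union bound over $k$ gives the following.

**Lemma 3.1.** *Let $s<n$, $M>s+1$ and $0<\beta<1/2$. A Gaussian or Bernoulli matrix with $m\ge CM\log(n/\beta)$ satisfies $\mathrm{RIP}(s,M)$ with probability at least $1-\beta/4$. A random partial Fourier matrix with $m\ge CM\log^4n$ does so with probability at least $1-n^{1-\log^3n}$.*

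We use four classical facts about a standard Gaussian vector $g$.

- **(G1)** $\mathbb P(g\in E)\,\mathbb P(\operatorname{dist}(g,E)\ge\rho)\le e^{-\rho^2/4}$ [8].
- **(G2)** If $J$ vectors $v_i$ have mutual distances at least $\rho$, then $\mathbb E\max_i\langle g,v_i\rangle\ge c\rho\sqrt{\log J}$ (Sudakov). The maximum has subgaussian deviations of scale $\max_i\|v_i\|$ [15].
- **(G3)** If $E$ is a convex set of pairs, then $\rho\mapsto\mathbb P((g,\rho)\in E)$ is log-concave (Prékopa).
- **(G4)** $\mathbb P(g\in E+v)\ge e^{-3\|v\|^2/2}\,\mathbb P(g\in E)^{3/2}$, by Hölder's inequality.

## 4. Main results

### 4.1. Restricted isometries and random partial Fourier matrices

**Theorem 4.1.** *Let $1\le s<n$ and $0<\beta<1/2$. Suppose that $A\in\mathbb K^{m\times n}$ satisfies $\mathrm{RIP}(s,M)$ with*
$$M\ge Cs^{4/3}\log^3(n/\beta).$$
*Let $x$ be supported on a fixed set $T$ of size $s$, with $x_T$ standard Gaussian in $\mathbb K^T$. With probability at least $1-\beta$, the following holds simultaneously for all $b\ge0$ and all $z$ with $\|z\|\le b$.*

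*Given $y=Ax+z$, OMP with the stopping rule $\|A^*r_t\|_\infty\le2b$ selects only indices of $T$, and its output satisfies*
$$\|\hat x-x\|_\infty\le4b .$$
*In particular, it recovers $T$ in exactly $s$ iterations whenever $\min_{k\in T}|x_k|>4b$.*

Lemma 3.1 now gives the result for frequency measurements.

**Corollary 4.2.** *Let $A$ be a random partial Fourier matrix, and let $x_T$ be an independent standard complex Gaussian vector. If*
$$m\ge Cs^{4/3}\log^3(n/\beta)\log^4n,$$
*then the conclusion of Theorem 4.1 holds with probability at least $1-\beta-n^{1-\log^3n}$.*

**Remark 4.3.** (a) For $b=0$, this is exact recovery in $s$ iterations.

(b) For real Gaussian signals, the same bound holds for OMP over $\mathbb R$. One applies Theorem 4.1 to the real matrix formed by stacking $\operatorname{Re}A$ and $\operatorname{Im}A$.

### 4.2. Gaussian and Bernoulli matrices

For these ensembles the coefficients need not be centered, so they can be kept away from zero.

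**Theorem 4.4.** *Let $s,n,\beta,T$ be as above, and let $A$ be Gaussian or Bernoulli with $m\ge Cs^{4/3}\log^4(n/\beta)$. Let the $x_k$, $k\in T$, be independent real Gaussians of variance one, independent of $A$, whose means have modulus at most $10\sqrt{\log(n/\beta)}$.*

*With probability at least $1-\beta$, for all $b<\frac14\min_T|x_k|$ and all $\|z\|\le b$, OMP with the stopping rule $\|A^*r_t\|_\infty\le2b$ recovers $T$ in $s$ iterations.*

**Theorem 4.5.** *Let $A$ be Gaussian, $2\le s<n$ and $0<b\le1/10$. Let $x\in\mathbb R^n$ be any fixed vector with $s$ nonzero entries such that*
$$s/2\le\|x\|^2\le4s,\qquad \|x\|_\infty\le\log s. \tag{4.1}$$
*Suppose that*
$$Cs\log s\le m\le s^{4/3}(b/\log s)^{C}. \tag{4.2}$$
*With probability at least $1-1/\log s$, there is a vector $z$ with $\|z\|\le b$ for which OMP applied to $Ax+z$ selects a false index within $s$ iterations. It does so before either $\|A^*r_t\|_\infty\le2b$ or $\|r_t\|\le b$ holds.*

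**Remark 4.6.** (a) Standard Gaussian coefficients satisfy (4.1) with probability tending to one. Taking $n$ polynomial in $s$ shows that the exponent $4/3$ in Theorem 4.1 is optimal.

(b) Take all means in Theorem 4.4 of the largest allowed modulus. With high probability the magnitudes then lie in $[1,2]$ after rescaling, so Theorem 4.5 applies as well. For these signals, $s^{4/3}$ is the threshold, up to logarithms, for exact support recovery against all noise bounded by a small fixed fraction of the least coefficient.

(c) The noise level in (4.2) may be a small negative power of $s$. For independent noise of the same size, $O(s\log n)$ measurements suffice for magnitudes in $[1,2]$ [9, Theorem 4.7].

(d) The lower bound is proved only for Gaussian matrices, and it uses the noise. We do not claim that $4/3$ is optimal for noiseless Fourier measurements.

## 5. Proofs for main results related to restricted isometries

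Put $L=\log(n/\beta)$. Choose large constants $C_0,C_1,C_2$ in this order, and let
$$B=C_0\sqrt L,\qquad D=\lceil C_1s^{2/3}L\rceil,\qquad M\ge C_2s^{4/3}L^3 .$$
In this section $C,c$ may depend on $C_0$, but not on $C_1,C_2$. We have $\|G-I\|\le1/10$, $\|K\|\le2\sqrt{s/M}$ and $s^2/M\le D$.

### 5.1. Lemmas

Define $g^j=G^{-1}A_T^*A_j$ for $j\notin T$, and let $g^j$ be the $j$th column of $K$ for $j\in T$. By (2.1), $\langle g^j,\phi\rangle$ equals $\langle A_j,r\rangle$ in the first case and $u_j-w_j$ in the second.

Let $q\ge D$ and $|J|,|J'|\le q$. The identities $K=(G-I)-(G-I)K$ and $G^{-1}=I-K$, together with $s/M\le\sqrt{q/M}$, give
$$\|K_{JJ'}\|\le4\sqrt{q/M},\qquad\|g^j_J\|\le5\sqrt{q/M}. \tag{5.1}$$
If also $|\Omega\triangle\Omega'|\le q$, Lemma 2.1 becomes
$$\|(u-u')_J\|\le2\|w-w'\|+12\sqrt{q/M}\,\|d\|. \tag{5.2}$$
Finally, if $\|w\|_\infty\le2B$, then $\|u\|\le2\|w\|\le4B\sqrt s$. Hence, for every $\Omega$,
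$$\|u_J\|\le\|w_J\|+\|K\|\|u\|\le10B\sqrt q. \tag{5.3}$$

Call $w$ *good* if $\|w\|_\infty\le B/16$ and, along the run of $w$,
$$\#\{k\in U_t:|u_k(t)|\in I\}\le C_0(s|I|+L) \tag{5.4}$$
for all $t$ and all intervals $I$.

**Lemma 5.1.** *The coefficient vectors in Theorems 4.1 and 4.4 are good with probability at least $1-\beta/4$.*

**Proof.** The bound on $\|x\|_\infty$ fails with probability at most $\beta/8$. Since $G^2\succeq I/4$, we can write $Y=Gx_T=\frac12\xi+Y'$, where $\xi$ is standard Gaussian and independent of $Y'$. Condition on $Y'$.

Fix $t$, a set $Q\subset T$ of size $q=\lceil4L\rceil$, and $l\in T\setminus Q$. Consider the run in which the indices of $Q$ may not be selected. By (2.2), it is determined by $Y_{T\setminus Q}$. It agrees with the true run up to time $t$ if $Q\subset U_t$.

An annulus of width $2\rho$, with any center, has Gaussian measure $O(\rho)$. Using (2.2) again, we obtain
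$$\mathbb P\Big(Q\cup\{l\}\subset U_t,\ \big||u_k(t)|-|u_l(t)|\big|\le\rho\ \text{ for all }k\in Q\Big)\le(C'\rho)^q$$
with $C'$ absolute. Take $\rho=q/(e^2C's)$. The sum over $t,l,Q$ is at most $s^2e^{-q}\le\beta/8$. Outside this event, each interval of length $\rho$ contains at most $q$ of the values, which implies (5.4). ∎

The next lemma is the main step. It is deterministic.

**Lemma 5.2.** *If $w$ is good and $\|w'-w\|\le B$, then their runs satisfy $|\Omega'_t\setminus\Omega_t|\le D$ for all $t$.*

**Proof.** We may assume $D<s$. Fix $t\ge1$ and suppose the claim holds at all earlier times.

*Step 1: few correlations move much.* For each scale $W=2^iD\le2s$ with $i\ge1$, put $t_W=\max(t-W,0)$ and $u^W=u(t_W)$. Define
$$\Delta_k=\max_{t_W\le v\le\min(t+W,s)}\max\big\{|u_k(v)-u_k^W|,\ |u'_k(v)-u^W_k|\big\}.$$
We claim that
$$\|\Delta_J\|\le CB(1+LW/\sqrt M)\qquad(|J|\le W). \tag{5.5}$$
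The induction hypothesis, (5.2) and (5.3) give $\|(u'(t_W)-u^W)_J\|\le CB(1+W/\sqrt M)$.

Now take two times $v<v'$ of this range in a single run. The vector $d$ of Lemma 2.1 is then a restriction of $\phi(v)-\phi(v')=A_T^*(r_v-r_{v'})$. Together with that lemma, this gives $\|d\|\asymp\|r_v-r_{v'}\|$. By (5.2) and (5.3),
$$\|(u(v)-u(v'))_J\|\le C\sqrt{W/M}\,\|r_v-r_{v'}\|,\qquad\|r_v-r_{v'}\|\le CB\sqrt W .$$
Increments of the residual over disjoint time intervals are orthogonal. Thus, over any partition of the time range, the squared norms of the increments of $u_J$ sum to at most $CB^2W^2/M$.

Apply this to each of the $O(L)$ dyadic partitions, as in the Rademacher–Menshov inequality. Every initial segment is a union of at most one interval from each partition, so the triangle inequality proves (5.5).

Put $\varepsilon=1/(100C_0)$, and let $\mathcal E$ consist of the $k$ with $\Delta_k>\varepsilon W/s$ at some scale. Applying (5.5) at each of the $O(L)$ scales gives
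$$|\mathcal E|\le CLB^2\Big(\frac{s^2}{D^2}+\frac{s^2L^2}{M}\Big)\le\frac D{100}.$$

*Step 2: the remaining indices keep their order.* Let $\sigma(k)$ be the iteration at which the run of $w$ selects $k$. Suppose that the run of $w'$ selects $k\notin\mathcal E$ at iteration $v\le t$, and that $\sigma(k)>t+D/2$.

By counting, there is an index $l\notin\mathcal E\cup\Omega'_{v-1}$ with $\sigma(l)\le v+|\mathcal E|$. Put $a=\min(v,\sigma(l))$, and let $W$ be the smallest scale exceeding $t-a$. Then $t_W<a$ and $W\le2\max(D,t-a)$.

Consider the indices $i\notin\mathcal E$ with $\sigma(l)<\sigma(i)\le t+D/2$. They belong to $U_{t_W}$, and their number is at least
$$t-a+D/2-1-2|\mathcal E|\ge W/6 .$$
The run of $w$ prefers $l$ to $i$, and later prefers $i$ to $k$. The run of $w'$ prefers $k$ to $l$. All three comparisons occur in the time range of scale $W$, so
$$|u^W_l|-4\varepsilon W/s\le|u_i^W|\le|u^W_l|+2\varepsilon W/s .$$
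By (5.4), there are at most $C_0(6\varepsilon W+L)<W/6$ such indices. This is a contradiction.

Hence every $k\in\Omega'_t\setminus\mathcal E$ has $\sigma(k)\le t+D/2$, and $|\Omega'_t\setminus\Omega_t|\le D/2+|\mathcal E|\le D$. ∎

If $s-t>4D$, let $\phi^\flat(t)$ be $\phi(t)$ with its $2D$ entries of largest modulus set to zero, ties being broken by index. Otherwise put $\phi^\flat(t)=0$.

**Lemma 5.3.** *Let $w$ be good, $\|w'-w\|\le B$ and $\tau=\|\phi'(t)\|_\infty$. Then $\|\phi^\flat(t)\|_\infty\le2\tau$ and*
$$|\langle g^j,\phi'(t)-\phi^\flat(t)\rangle|\le\tau/20\qquad(1\le j\le n).$$

**Proof.** Put $\nu=s-t$ and omit $t$ from the notation. If $\nu\le4D$, then (5.1) bounds the left side by $20\tau D/\sqrt M$, which is small enough.

Let $\nu>4D$, $V=U\cap U'$ and $\rho=\|(u-u')_V\|$. Lemma 5.2, (5.2) and (5.3) give $|V|\ge\nu-D$ and $\rho\le CB(1+\sqrt{\nu D/M})$. Therefore
$$\frac{s\rho}{\nu\sqrt D}+\frac{s\rho}{\sqrt{\nu M}}\le CB\Big(\frac s{D^{3/2}}+\frac s{\sqrt{DM}}+\frac{s\sqrt D}M\Big). \tag{5.6}$$
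The right side is as small as we wish when $C_1$, and then $C_2$, is large.

By (5.4), at least $\nu/4$ entries of $u_V$ exceed $\nu/(4C_0s)$ in modulus. Hence $\|u_V\|\ge c\nu^{3/2}/s$, and (5.6) yields
$$\tau\ge(\|u_V\|-\rho)/\sqrt\nu\ge c\nu/s,\qquad \rho\le\tau\sqrt D .$$
At least $D$ of the deleted entries belong to $V$, so $\|\phi^\flat\|_\infty\le\tau+\rho/\sqrt D\le2\tau$.

On the undeleted part of $V$, the vector $\phi'-\phi^\flat$ has norm at most $\rho$. Elsewhere it has at most $4D$ nonzero entries, each of modulus at most $2\tau$. By (5.1) and (5.6),
$$|\langle g^j,\phi'-\phi^\flat\rangle|\le5\rho\sqrt{\nu/M}+C\tau D/\sqrt M\le\tau/20 .\qquad∎$$

### 5.2. Proof of Theorem 4.1

For $j\le n$, $t<s$ and $\omega\in\{\pm1,\pm i\}$, let $E_{j,t,\omega}$ be the set of good $w$ whose run satisfies
$$\operatorname{Re}\big(\omega\langle g^j,\phi^\flat(t)\rangle\big)\le0 .$$
Replacing $w$ by $-w$ preserves goodness and the selections, and changes the sign of $\phi^\flat$. By Lemma 5.1, each of these sets has Gaussian measure at least $1/4$.

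By (G1), $x_T$ is within distance $B/4$ of all of them, except with probability $16ns\,e^{-B^2/64}\le\beta/2$. Assume this, and also that $x_T$ is good.

Let $\|w'-x_T\|\le B/2$. Apply Lemma 5.3 with a nearby point $w$ of each $E_{j,t,\omega}$. The four choices of $\omega$ give
$$|\langle g^j,\phi'(t)\rangle|\le\tfrac1{10}\|\phi'(t)\|_\infty\qquad\text{for all }j,t. \tag{5.7}$$

Suppose first that $b\le B/4$, and take $w'=x_T+G^{-1}A_T^*z$, so that $\|w'-x_T\|\le1.1b$. While OMP follows the run of $w'$, its residual is $A_TG^{-1}\phi'(t)+z^\perp$, where $z^\perp$ is the component of $z$ orthogonal to the range of $A_T$. Thus
$$|\langle A_j,r_t\rangle|\le\tfrac1{10}\|A^*r_t\|_\infty+1.1b\qquad(j\notin T). \tag{5.8}$$
If $\|A^*r_t\|_\infty>2b$, no false index can attain the maximum. So OMP selects only from $T$, and it stops by time $s$.

When it stops, $\|\phi'\|_\infty\le2b$ and $\hat x_T=w'+K\phi'-\phi'$. By (5.7) for $j\in T$,
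$$\|\hat x-x\|_\infty\le1.1b+0.2b+2b\le4b .$$

Now let $b>B/4$. Taking $w'=x_T$ and $t=0$ in (5.7) gives $\|A^*Ax\|_\infty\le2\|x\|_\infty\le b/2$. Hence $\|A^*y\|_\infty\le2b$, and OMP returns $\hat x=0$. The error is $\|x\|_\infty\le4b$. ∎

### 5.3. Proof of Theorem 4.4

By Lemmas 3.1 and 5.1, we may assume that $\mathrm{RIP}(s,M)$ holds and that $w=x_T$ is good. For $j\notin T$, the vector $A_TG^{-1}\phi^\flat(t)$ is independent of $A_j$. The subgaussian tail bound shows that, except with probability $\beta/4$,
$$|\langle g^j,\phi^\flat(t)\rangle|\le C\sqrt{sL/m}\,\|\phi^\flat(t)\|_\infty\le\tfrac1{40}\|\phi^\flat(t)\|_\infty$$
for all $j\notin T$ and all $t$.

Here $b\le B/4$, so Lemma 5.3 gives (5.7) for $j\notin T$, and hence (5.8). OMP does not stop before time $s$, because
$$\|\phi'(t)\|_\infty\ge0.9\|w'_{U'_t}\|/\sqrt{s-t}>0.9(4b-1.1b)\ge2b .\qquad∎$$

## 6. Proofs for main results related to Gaussian matrices

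We first find a time at which many correlations nearly tie. We then show that small perturbations made at this time produce exponentially many well separated residuals. One of these residuals must correlate strongly with a false column.

The parameters of Section 5 are not used here. Put $L=\log s$ and
$$\Gamma=(L/b)^{C_1},\quad N=\lceil\Gamma\sqrt m\rceil,\quad N_1=\lfloor NL^3\rfloor,$$
$$\delta=L^{-3},\quad\Lambda=C\sqrt{\log L},\quad\eta=bL^{-3}\sqrt{m/N}.$$
The constant $C_1$ is large, and the constants $C,c$ below do not depend on it. With a sufficiently large constant in (4.2), $s$ is large and
$$\sqrt{Nm}\le s\Gamma^{-9},\qquad\Gamma\le s^{1/40}. \tag{6.1}$$

### 6.1. Lemmas

Let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of $x$. By (4.1), at least $s/(4L^2)$ of them are at least $1/2$. Splitting $[0,s/L^4]$ into $\lfloor L\rfloor$ equal parts, we find an interval $\mathcal T$ of at least $s/(2L^5)$ integers and a number $\lambda\in[1/2,L]$ such that
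$$\lambda\le x^*_{t+1}\le2\lambda\qquad(t\in\mathcal T).$$

Put $a_k=\sqrt mA_k$. Along the run of $x_T$, call $X_k(t)=\langle a_k,r_t\rangle/\lambda$ the *score* of $k\in U_t$. Let $P_t$ project onto the span of the selected columns, and let $V_t$ be the span of these columns and $Ax$. Write
$$(I-P_t)a_k=Z_ke+\tilde a_k,$$
where $e$ is the unit vector along $(I-P_t)Ax$ and $\tilde a_k\perp V_t$. If $l$ is selected next, then
$$X_k(t+1)=X_k(t)-X_l(t)\frac{Z_kZ_l+\langle\tilde a_k,\tilde a_l\rangle}{Z_l^2+\|\tilde a_l\|^2}. \tag{6.2}$$
Let $\mathcal F_t$ be generated by $Ax$, the selected columns, the projections of all $a_k$, $k\in T$, onto $V_t$, and any auxiliary randomness used so far. The scores and selections are adapted to this filtration.

We allow one *push*. At a stopping time, a vector $h$ supported on the unselected indices is added to the scores. It is drawn using the past and independent randomness, and satisfies $\|h\|_\infty\le\eta$ and $\lambda\|h\|\le b\sqrt m/2$. The run then continues by (6.2). By (2.2), the subsequent scores are those of the data $Ax+z$, where
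$$z=\lambda m^{-1/2}A_TG^{-1}h. \tag{6.3}$$
If $\|G-I\|\le1/10$, then $\|z\|\le b$.

**Lemma 6.1.** *The following hold with or without a push.*

*(a) Given $\mathcal F_t$, the vectors $\tilde a_k$, $k\in U_t$, are distributed as independent standard Gaussians in $V_t^\perp$ conditioned on $\sum x_k\tilde a_k=0$.*

*(b) There are independent Brownian motions $B_k$ and stopping times $\theta_t$, with the increments after $\theta_t$ independent of $\mathcal F_t$, such that the following holds with probability $1-O(1/s)$. We have $\|G-I\|\le1/10$. For $t\le s/L^4$ and $k\in U_t$,*
$$|\lambda X_k(t)-\sqrt m\,x_k|\le\sqrt m/20,\qquad|Z_k|\le CL\sqrt{m/s}. \tag{6.4}$$
*On $\mathcal T$, the largest modulus of a score is $\asymp\sqrt m$. For $t<t'\le t+N_1$ in $\mathcal T$ and $k\in U_{t'}$, apart from the push,*
$$\big|X_k(t')-X_k(t)-B_k(\theta_t+\theta)+B_k(\theta_t)\big|\le\sqrt N/\Gamma, \tag{6.5}$$
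*where $\theta=\lceil\theta_{t'}-\theta_t\rceil\asymp t'-t$.*

**Proof.** Statement (a) holds at $t=0$ by Gaussian conditioning on $Ax$. Assume it at time $t$, reveal $\tilde a_l$, and put $\alpha=\|\tilde a_l\|$ and $U'=U_{t+1}$. The coordinates of the other vectors along $\tilde a_l$ have the representation
$$\frac{\langle\tilde a_k,\tilde a_l\rangle}\alpha=\xi_k-x_k\frac{\alpha x_l+\langle x_{U'},\xi\rangle}{\|x_{U'}\|^2}\qquad(k\in U'), \tag{6.6}$$
with $\xi$ standard Gaussian. The remaining coordinates are independent of these and have the law in (a) for time $t+1$.

Put $\omega=X_l(t)\alpha/(Z_l^2+\alpha^2)$ and $\theta_{t+1}=\theta_t+\omega^2$. We may generate $-\omega\xi_k$ as $B_k(\theta_{t+1})-B_k(\theta_t)$. Standard Gaussian estimates give the following with probability $1-O(1/s)$:

- $\|G-I\|\le1/10$, and $|\lambda X_k(0)-\sqrt m\,x_k|\le\sqrt m/40$ for all $k\in T$;
- $|\langle x_{U'},\xi\rangle|\le C\sqrt{sL}$ at every step;
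- $|B_k(\theta')-B_k(\theta)|\le C\sqrt{(|\theta'-\theta|+1)L}$ for all $k$ and all $\theta,\theta'\le s$.

For $t\le s/L^4$ we have $\|x_{U'}\|^2\ge s/4$ and $\|(I-P_t)Ax\|\ge c\sqrt s$. As long as the first bound in (6.4) holds, $|\langle a_k,(I-P_t)Ax\rangle|\le CL\sqrt m$, which gives the second bound. Consequently $\alpha\asymp\sqrt m$ and $|\omega|\asymp|X_l|/\sqrt m\le CL/\lambda$. By (6.2) and (6.6),
$$X_k(t+1)-X_k(t)=-\omega\xi_k+O\big(L^3\sqrt m/(\lambda s)\big). \tag{6.7}$$
In $s/L^4$ steps, $\lambda X_k$ therefore changes by at most $C\sqrt m/L+C\sqrt{s/L}+\lambda\eta<\sqrt m/40$. This proves (6.4) by induction.

Some unselected index has magnitude at least $x^*_{t+1}$. If an unselected $k$ has $|x_k|>x^*_{t+1}$, then an index of magnitude at most $x^*_{t+1}$ was once preferred to it, so $|x_k|\le x^*_{t+1}+1/10$. Hence on $\mathcal T$ the largest modulus is $\asymp\sqrt m$, and $|\omega|\asymp1$. Summing (6.7) and using (6.1) gives (6.5). ∎

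We record a consequence. Fix $t$ and an $\mathcal F_t$-measurable set of at most $CN_1$ indices. Over the next $302N$ iterations in $\mathcal T$, call one of them *wild* if its score oscillates by more than $\Lambda\sqrt N/4$. The Brownian motions in (6.5) allow this independently, each with probability at most $Ce^{-c\Lambda^2}\le L^{-4}$. By Chernoff's inequality, outside an event of probability $O(s^{-2})$,
$$\text{fewer than }N/2\text{ of them are wild, and no score moves by more than }L\sqrt N/4. \tag{6.8}$$

Call $t$ *crowded* if $t,t+400N\in\mathcal T$, the bounds of Lemma 6.1 on the scores and on $Z_k$ hold at time $t$, and there is a level $\ell\asymp\sqrt m$ such that:

- at most $N$ of the numbers $|X_k(t)|$ exceed $\ell+\Lambda\sqrt N$;
- at least $100N$ of them are at least $\ell$;
- at least $100N$ of them lie in $[\ell-\Lambda\sqrt N,\ell-\delta\sqrt N]$;
- the set $S=\{k\in U_t:|X_k(t)|\ge\ell-L\sqrt N\}$ has size $p\le CN_1$.

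The indices in the third condition are called *test indices*.

**Lemma 6.2.** *With probability $1-O(1/s)$, the run of $x_T$ has a crowded time.*

**Proof.** Let $X_{(j)}$ denote the $j$th largest modulus of a score at time $t$, where $t-N_1$ and $t+400N$ lie in $\mathcal T$. By (6.4), $X_{(300N)}\asymp\sqrt m$.

Condition on $\mathcal F_{t-N_1}$ and fix an integer $\theta\asymp N_1$. Move each score from time $t-N_1$ by its Brownian increment of duration $\theta$. Let $F(\rho)$ be the expected number of resulting points with modulus at least $\rho$. The normal density and distribution function satisfy $\varphi\le C\sqrt L(1-\Phi+1/s)$. Hence
$$|F'|\le C(F+1)/(L\sqrt N). \tag{6.9}$$

By Chernoff's inequality, the number of moduli in an interval lies between half its mean minus $N/10$ and twice its mean plus $N/10$. Since $N\ge\sqrt s$, this holds simultaneously for all $t,\theta$ and all intervals with endpoints in $\{0,1,\dots,s,\infty\}$, except with probability $O(1/s)$.

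Use the value of $\theta$ in (6.5). Only $N_1$ indices have been selected since time $t-N_1$, so $F(X_{(300N)}+\sqrt N)\le CN_1$. By (6.9), we have $F\le CN_1$ and $|F'|\le CL^2\sqrt N$ above $X_{(300N)}-2L\sqrt N$. It follows that at most $CN_1$ moduli are at least $X_{(300N)}-L\sqrt N$. Moreover, each interval of length $\delta\sqrt N$ in this range contains at most $N$ of them. Thus $t$ is crowded, with $\ell=X_{(100N)}$, whenever
$$X_{(N)}-X_{(300N)}\le\Lambda\sqrt N .$$

Suppose this inequality fails, and apply (6.8) to these $CN_1$ indices. Within $302N$ iterations, an index of initial rank greater than $300N$ that is not wild is selected. At that moment all moduli are at most $X_{(300N)}+\Lambda\sqrt N/4$. At the end of the block, only wild indices can exceed $X_{(300N)}+\Lambda\sqrt N/2$. So $X_{(N)}$ has fallen by at least $\Lambda\sqrt N/2$.

If this happened in all consecutive blocks, the total fall would be at least $cs/(L^5\sqrt N)\ge c\Gamma^9L^{-5}\sqrt m$. This is impossible, since the scores are $O(\sqrt m)$ on $\mathcal T$. ∎

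Let $t_*$ be the first crowded time, and condition on $\mathcal F_{t_*}$. Change the signs of the pairs $(a_k,x_k)$ so that $X_k:=X_k(t_*)\ge0$. Let $h_k$, $k\in S$, be independent and uniform on $[-\eta,0]$, and put $h_k=0$ otherwise. This is an allowed push, since $\lambda\eta\sqrt p\le Cb\sqrt{m/L}$.

Given vectors $f_k$, $k\in S$, define a *local run* of $18N$ steps, starting from $w_0=0$. At step $i$, select the unselected index $l$ that maximizes
$$X_k+h_k-\langle f_k,w_{i-1}\rangle,$$
and call the maximum $\tau_i$. Let $q_i$ be the Gram–Schmidt unit vector of $f_l$ relative to the previously selected vectors, and put
$$w_i=w_{i-1}+\tau_iq_i/\langle f_l,q_i\rangle .$$
Write $\Theta_i$ for the set selected in the first $i$ steps. The selections and the numbers $\tau_i$ depend on the vectors only through their Gram matrix $W$. For $f_k=(I-P_{t_*})a_k$, this is the update rule (6.2).

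Put $d=m-t_*-1$. Call a local run *regular* if:

1. $\|W/d-I\|\le\Gamma^{-2}$;
2. $\ell-\delta\sqrt N/2\le\tau_i\le C\sqrt m$ for all $i$;
3. any $2N$ consecutive steps include one with $\tau_i\le\ell+2\Lambda\sqrt N$.

In a regular run, the increments of $w_i$ are orthogonal and have length $\asymp1$.

For $\Pi\subset S$, let $e_\Pi$ be the unit vector along $\sum_k(W^{-1}\mathbf 1_\Pi)_kf_k$, where $\mathbf 1_\Pi$ is the indicator vector. It is orthogonal to $f_k$ for $k\notin\Pi$. In a regular run,
$$\langle e_\Pi,w_i\rangle\ge c\sqrt{|\Pi|}\qquad\text{if }\Pi\subset\Theta_i\text{ and }|\Pi|\ge N/\Gamma^2. \tag{6.10}$$
Indeed, the coefficient vector of $w_i$ on the selected $f_k$ is $W_{\Theta_i\Theta_i}^{-1}(X+h)_{\Theta_i}$. It is within $C\Gamma^{-2}\sqrt{N/m}$ of $(X+h)_{\Theta_i}/d$, so its sum over $\Pi$ is at least $c|\Pi|/\sqrt m$. Dividing by $(\mathbf 1_\Pi^*W^{-1}\mathbf 1_\Pi)^{1/2}\asymp\sqrt{|\Pi|/m}$ gives (6.10).

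The next three lemmas concern the *independent model*, in which the $f_k$ are independent standard Gaussians in $\mathbb R^d$. We consider two local runs with the same vectors and independent pushes $h,h'$. Let $\gamma$ be the law of a triple $(f_k,h_k,h_k')$. Define
$$\mathcal K_k(i)=\{(f,\zeta,\zeta'):X_k+\zeta-\langle f,w_{j-1}\rangle<\tau_j\text{ for }1\le j\le i\},$$
and define $\mathcal K'_k(i)$ in the same way from $\zeta',w',\tau'$.

**Lemma 6.3.** *For fixed $i,i'\le18N$ and $H>0$, with probability at least $1-e^{-H}$,*
$$|\Theta_i\setminus\Theta'_{i'}|\ge\frac12\sum_{k\in S\setminus(\Theta_i\cup\Theta'_{i'})}\gamma\big(\mathcal K'_k(i')\setminus\mathcal K_k(i)\big)-H .$$

**Proof.** Reveal the second run through step $i'$, including the triples of its selected indices. Then perform the first run, revealing each triple when its index is selected. Before step $j$, the hidden triples are independent, with laws $\gamma(\,\cdot\mid\mathcal K_k'(i')\cap\mathcal K_k(j-1))$.

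Let $F_j$ be the conditional distribution function of the largest hidden score. It is continuous. Let $a$ be its value at the largest revealed score still available, with $a=0$ if there is none. Let $\chi_j$ indicate that a hidden index is selected. Then
$$\mathbb E\big[2^{-\chi_j}F_j(\tau_j)^{-1/2}\mid\text{past}\big]=\sqrt a+\int_a^1\frac{dv}{2\sqrt v}=1 .$$
The product of these variables over $j\le i$ therefore has mean one.

Now $\sum_j\chi_j=|\Theta_i\setminus\Theta'_{i'}|$. Keeping only the indices that stay hidden, we also have
$$\prod_jF_j(\tau_j)\le\prod_k\gamma\big(\mathcal K_k(i)\mid\mathcal K'_k(i')\big)\le\exp\Big(-\sum_k\gamma\big(\mathcal K'_k(i')\setminus\mathcal K_k(i)\big)\Big).$$
Markov's inequality completes the proof. ∎

Let $I_1,I_2,I_3$ be the three consecutive blocks of $6N$ steps, ending at $i_1,i_2,i_3$.

**Lemma 6.4.** *Fix a regular run, a test index $k$, a block $I$, and numbers $\zeta\in[-\eta,0]$ and $0<\alpha\le\sqrt N$. For a new standard Gaussian vector $f$, put*
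$$g_j=X_k+\zeta-\langle f,w_{j-1}\rangle-\tau_j.$$
*Then*
$$\mathbb P\Big(\max_{j\le i_3}g_j<0,\ \max_{j\in I}g_j\ge-\alpha\Big)\ge L^{-C}\alpha/\sqrt N .$$

**Proof.** By (G3), the function
$$\pi(\rho)=\mathbb P(g_j<\rho\text{ on }I,\ g_j<0\text{ off }I)$$
is log-concave. The sequence $-\langle f,w_j\rangle$ is a Brownian motion sampled at times with spacing $\asymp1$. Let $E$ be the event that it stays in $(-\sqrt N,\delta\sqrt N/2)$. Then $\mathbb P(E)\ge c\delta$, and all $g_j$ are negative on $E$. So $\pi(0)\ge c\delta$.

Choose $j_0$ in the middle third of $I$ with $\tau_{j_0}\le\ell+2\Lambda\sqrt N$. There is a vector $v$ with $\|v\|\le C\Lambda$ for which $j\mapsto-\langle v,w_{j-1}\rangle$ is a tent function supported in $I$, with peak $6\Lambda\sqrt N$ at $j_0$. On $E+v$ we have $g_{j_0}>0$, while $g_j<6\Lambda\sqrt N$ on $I$ and $g_j<0$ elsewhere. By (G4),
$$\pi(6\Lambda\sqrt N)\ge\pi(0)+L^{-C}.$$
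Log-concavity now gives $\pi(-\alpha)\le\pi(0)(1+L^{-C})^{-\alpha/(6\Lambda\sqrt N)}$. This yields the required lower bound on $\pi(0)-\pi(-\alpha)$. ∎

Put $H=\lceil bL^{-C_0}\sqrt m\rceil$, where $C_0$ is large and is chosen before $C_1$. Then $N/\Gamma^2\le H\le N/\Gamma$.

**Lemma 6.5.** *In the independent model, the probability that both runs are regular and*
$$|\Theta_i\triangle\Theta'_i|<\Gamma^{1/5}H\qquad\text{for }i=i_2\text{ and }i=i_3 \tag{6.11}$$
*is at most $Ce^{-H}$.*

**Proof.** Apply Lemma 6.3 to all $i,i'\in\{i_1,i_2,i_3\}$, and to both orders of the runs. Assume that all these inequalities hold and that both runs are regular. At least $64N$ test indices are selected by neither run. Let $k$ be one of them.

*Step 1: the pushes create lasting differences.* Let $E$ be the set of triples in $\mathcal K_k(i_3)$ with $\zeta\le-\eta/2$ and $\max_{I_1}g_j\ge-\eta/2$. By Lemma 6.4, $\gamma(E)\ge L^{-C}\eta/\sqrt N$.

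Adding $\eta/2$ to $\zeta$ preserves measure on $E$ and moves $E$ outside $\mathcal K_k(i_1)$. It does not affect membership in $\mathcal K'_k(i_2)$. Splitting $E$ according to that membership gives
$$\gamma\big(\mathcal K_k(i_3)\setminus\mathcal K'_k(i_2)\big)+\gamma\big(\mathcal K'_k(i_2)\setminus\mathcal K_k(i_1)\big)\ge L^{-C}\eta/\sqrt N .$$
Sum over $k$ and recall that $\eta\sqrt N=bL^{-3}\sqrt m$. By Lemma 6.3, one of the sets $\Theta_{i_1}\setminus\Theta'_{i_2}$ and $\Theta'_{i_2}\setminus\Theta_{i_3}$ has at least $H$ elements.

*Step 2: these differences multiply.* Suppose that $\Pi\subset\Theta_{i_1}\setminus\Theta'_{i_2}$ has size $H$. The translation $f\mapsto f-e_\Pi$ preserves $\mathcal K'_k(i_2)$. By (6.10), it raises every $g_j$, $j\in I_2$, by at least $c\sqrt H$.

By Lemma 6.4, it therefore moves a subset of $\mathcal K_k(i_2)$ of measure at least $L^{-C}\sqrt{H/N}$ outside $\mathcal K_k(i_2)$. Split this subset according to membership in $\mathcal K'_k(i_2)$, and apply (G4) to the part inside. This gives
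$$\gamma\big(\mathcal K_k(i_2)\triangle\mathcal K_k'(i_2)\big)\ge L^{-C}(H/N)^{3/4}.$$
Summing over $k$ and using Lemma 6.3 in both orders, we obtain
$$|\Theta_{i_2}\triangle\Theta'_{i_2}|\ge L^{-C}(N/H)^{1/4}H-2H\ge\Gamma^{1/5}H .$$
In the other case, interchange the runs and use $I_3$ to get the same bound at $i_3$. ∎

It remains to compare the independent model with the true one.

**Lemma 6.6.** *Given $\mathcal F_{t_*}$, the Gram matrix of $f_k=(I-P_{t_*})a_k$, $k\in S$, has relative entropy at most $N\Gamma^{-17}$ with respect to the Gram matrix of the independent model. It satisfies $\|W/d-I\|\le\Gamma^{-2}$ with probability $1-O(1/s)$.*

**Proof.** Put $v=x_S/\|x_{U_{t_*}}\|$, $\Sigma=I-vv^*$ and $Z=(Z_k)_{k\in S}$. By Lemma 6.1(a), $W=\tilde W+ZZ^*$, where $\tilde W$ is Wishart with covariance $\Sigma$ and $d$ degrees of freedom.

Let $E=ZZ^*/d-vv^*$ and $Q=Z^*\Sigma^{-1}Z$. By (4.1) and (6.4), both $\|E\|_F$ and $Q/d$ are at most $CL^2p/s$. The second assertion follows from this, (6.1), and the standard bound $\|\tilde W/d-\Sigma\|\le C\sqrt{p/d}$.

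The Wishart density is proportional to
$$(\det\Sigma)^{-d/2}(\det\tilde W)^{(d-p-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}\tilde W)/2},$$
and $Z^*\tilde W^{-1}Z$ has the law of $Q/\chi^2_{d-p+1}$ [10, Section 3.2]. Twice the relative entropy is therefore
$$d\operatorname{tr}E-d\log\det\Sigma-(d-p-1)\,\mathbb E\log\big(1+Q/\chi^2_{d-p+1}\big).$$
By Jensen's inequality, the expectation is at least $\log(1+Q/d)$. Since $\det(I+E)=(1+Q/d)\det\Sigma$, the expression is at most
$$d\big(\operatorname{tr}E-\log\det(I+E)\big)+(p+1)Q/d\le d\|E\|_F^2+(p+1)Q/d\le CL^4mp^2/s^2 .$$
Now use $p\le CNL^3$ and (6.1). ∎

### 6.2. Proof of Theorem 4.5

We first check that, with probability $1-O(1/s)$, the run on $T$ with the noise (6.3) agrees with the noiseless run up to $t_*$ and then follows a regular local run.

By (6.4), the scores of indices in $S$ exceed $\eta$ at all times up to $t_*$. By (2.2), the noise lowers their moduli and leaves all other scores unchanged. So the first $t_*$ selections are unaffected.

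Now apply Lemma 6.1 to the pushed run. By Chernoff's inequality, at every integer duration $\theta\le CN$, more than $18N$ of the indices starting at or above $\ell$ have a nonnegative Brownian increment. One of them is unselected, so (6.5) gives the lower bound on $\tau_i$. By (6.8), no index outside $S$ is selected, the scores in $S$ remain positive, and fewer than $2N$ indices ever exceed $\ell+2\Lambda\sqrt N$. Together with Lemma 6.6, this proves regularity.

Call a push *admissible* if it has these properties. By Markov's inequality, with probability $1-O(1/s)$ over $A_T$, the admissible pushes have conditional probability at least $1/2$.

Let $\psi(W)$ be the probability, over two independent pushes, that both local runs are regular and satisfy (6.11). By Lemma 6.5, the event $\psi(W)>e^{-H/2}$ has probability at most $Ce^{-H/2}$ in the independent model. For probability measures $\mu,\nu$ and an event $E$, the relative entropy satisfies
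$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\nu)+\log2}{\log(1/\nu(E))}.$$
By Lemma 6.6 and $H\ge N/\Gamma^2$, we conclude that $\psi(W)\le e^{-H/2}$ in the true model, except with probability $1/\Gamma$.

Fix $A_T$ with both properties. For $a=2,3$, choose a maximal family of sets $\Theta_{i_a}$ produced by admissible pushes, with mutual symmetric differences of size at least $\Gamma^{1/5}H/2$. Let $J_a$ be its cardinality.

By maximality, the admissible pushes split into at most $J_2J_3$ classes, within each of which (6.11) holds. The Cauchy–Schwarz inequality gives $\psi(W)\ge1/(4J_2J_3)$. Hence $J_a\ge e^{H/4}/2$ for one value of $a$.

The corresponding residuals are
$$r=(I-P_{t_*})(Ax+z)-\lambda w_{i_a}.$$
They have norm $O(\sqrt s)$. Applying (6.10) to $\Pi=\Theta_{i_a}\setminus\Theta'_{i_a}$ shows that their mutual distances are at least $c(\Gamma^{1/5}H)^{1/2}$.

Fix $j\notin T$. The column $a_j$ is independent of this family. By (G2), with probability $1-O(1/s)$, one of the residuals satisfies
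$$\langle a_j,r\rangle\ge c\Gamma^{1/10}H-C\sqrt{sL}\ge\Gamma^{1/12}\sqrt m .$$
By (6.4), its correlations with the vectors $a_k$, $k\in T$, are at most $CL\sqrt m$, which is smaller.

For the corresponding noise vector, OMP therefore selects a false index by iteration $t_*+i_a+1\le s$. Until then it follows the run on $T$, and (6.4) gives $\|A_T^*r_t\|_\infty\ge1/2-1/20$. Neither stopping rule has been met. The total failure probability is at most $1/\Gamma+O(1/s)\le1/\log s$. ∎
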